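\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dm}{\,\mathrm{d}\mu}

\begin{document}
\title{What Is a Similar Task Worth?\\ Minimax Dynamic Regret for Nonconvex Online Meta-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Online meta-learning rests on the expectation that a task resembling earlier ones can be solved in few steps.
We determine how far this holds for smooth nonconvex losses.
Suppose that all past tasks are known exactly, and that the gradient of the new task is everywhere within $\zeta$ of the previous one.
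Let $N\asymp\eps^{-2}$ be the cost of finding an $\eps$-stationary point from scratch.
Once $\zeta/\eps$ exceeds an absolute constant, the optimal number of oracle calls to the new task is, up to constant factors,
\[
N\exp\Big(-\Theta\big(\tfrac{\eps}{\zeta}\sqrt{\ln N}\big)\Big).
\]
Thus adaptation is free when $\zeta<\eps$, but costs $N^{1-o(1)}$ calls when $\zeta$ is a large constant times $\eps$.
The upper bound is deterministic, and the lower bound covers all randomized methods.
We deduce the minimax dynamic local regret, up to absolute constants, for every drift and every adaptation budget.
The same formula gives the complexity of finding a stationary point of a single smooth $\zeta$-Lipschitz function.
On that class, gradient descent is optimal exactly when $\zeta=\Omega(\eps\sqrt{\ln N})$.
\end{abstract}

\section{Introduction}
An agent that has solved many related tasks ought to solve the next one quickly.
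\textit{Meta-learning} turns this idea into an algorithm.
In Model-Agnostic Meta-Learning (\textsc{Maml}) \cite{maml}, an outer level learns an initialization, and an inner level adapts it to each task with a few gradient steps.
In the online version \cite{oml}, the tasks arrive in sequence.
For convex losses the benefit is provable: the guarantees improve as the tasks become more alike \cite{denevi,khodak}.

For nonconvex losses, performance is measured by gradient norms.
Local regret was introduced in \cite{hazan} and brought to meta-learning in \cite{zhuang}.
Nazari and Khorram \cite{nazari} turned to changing environments.
They used the dynamic local regret of \cite{aydore} and reported logarithmic bounds when gradients are averaged over a window proportional to the horizon.
These bounds contain no measure of how much the tasks resemble each other, so they do not tell us whether experience speeds up adaptation.
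Stationarity-based regret for time-varying losses is also studied in \cite{guan,hallak}, outside the meta-learning setting.

We ask that question directly, under conditions that favor the learner.
It knows every past task completely and has unlimited computation.
It may use any adaptation rule, and its oracle is exact.
The gradients of consecutive tasks differ by at most $\zeta$ at every point.
This is the gradient variation of \cite{chiang}, and a uniform version of the heterogeneity condition used to analyze \textsc{Maml} \cite{fallah}.
How many calls to the new task are needed to find a point with gradient norm at most $\eps$?

Put $\kappa=\zeta/\eps$.
If $\kappa<1$, a solution of the old task will do.
For $\kappa\ge1$, one can ignore the past and run gradient descent, which takes $\mathcal O(N)$ calls with $N\asymp\eps^{-2}$.
The closest lower bound is that of Carmon, Duchi, Hinder and Sidford \cite{carmon}.
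Their function needs $n$ calls but has gradients of size $\eps\sqrt n$, so here it gives only $\Omega(\min\{N,\kappa^2\})$.
The same $\kappa^2$ term appears in lower bounds for heterogeneous distributed optimization \cite{patel}.
Recent lower bounds for higher-order smooth functions \cite{zhou} and for nonsmooth functions \cite{kornowski} concern other classes.
To our knowledge, the complexity at constant $\kappa$ was not known to be either $o(N)$ or $N^{\Omega(1)}$.

In this paper, we close this gap.
Theorem~\ref{thm:upper} gives an adaptation rule that beats gradient descent by a factor $\exp(\Omega(\sqrt{\ln N}/\kappa))$.
Theorem~\ref{thm:lower}, our main result, shows that no method gains more than $\exp(\mathcal O(\sqrt{\ln N}/\kappa))$, up to a constant, once $\kappa$ exceeds an absolute constant.
Theorem~\ref{thm:regret} turns these bounds into the minimax dynamic local regret with $k$ calls per task.
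It shows that, in the worst case, meta-learning improves by at most a factor $\mathcal O(\ln k)$ on the better of two naive strategies: never adapting, and never using the past.

Several ideas come from earlier work.
The factor $\sqrt{\ln N}$ has the same origin as the distortion of trees in Hilbert space \cite{bourgain,lnp}: a path of bounded speed cannot bend much at every scale.
Our extrapolation step resembles the pattern moves of \cite{hooke}.
The lower bound uses the chain links of \cite{carmon}, a variant of the random hiding argument of \cite{woodworth,carmon}, and Lasry--Lions regularization \cite{lasry}.
Its new ingredients are the function $G$ in \eqref{eq:G} and the proof that capping its slope creates no stationary points.

\medskip\noindent\textbf{Outline.}
Section~\ref{sec:prelim} sets up the problem, and Section~\ref{sec:alg} describes the algorithm.
Sections~\ref{sec:upper} and~\ref{sec:lower} give the upper and lower bounds for one task.
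Section~\ref{sec:regret} treats dynamic regret, and Section~\ref{sec:concl} concludes.
All proofs are in the supplementary material.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and $\mathbf 1$ for the all-ones vector.
Inequalities between vectors and the positive part $(\cdot)_+$ are coordinatewise.
The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.
A function is $\gamma$-smooth if its gradient is $\gamma$-Lipschitz.
A point $x$ is $\eps$-stationary for $\ell$ if $\|\nabla\ell(x)\|\le\eps$.
An oracle call to $\ell$ at $x$ returns $\ell(x)$ and $\nabla\ell(x)$.

\section{Preliminaries}\label{sec:prelim}
\subsection{Online Meta-Learning Framework}
Algorithm~\ref{alg:setup} is the two-level protocol of \cite{oml,nazari}, with one loss serving for both training and testing.
Neither level is restricted, apart from a budget of $k$ calls to the current task.

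\begin{algorithm}[ht]
\caption{Online meta-learning with $k$ adaptation calls}\label{alg:setup}
\begin{algorithmic}[1]
\STATE \textbf{Input}: a fully known initial task $\ell_0:\R^d\to\R$.
\FOR{$t=1,\dots,T$}
\STATE Outer level: choose an initialization and an adaptation rule from $\ell_0,\dots,\ell_{t-1}$.
\STATE Inner level: make at most $k$ adaptive oracle calls to $\ell_t$ and output $\hat x_t$.
\STATE Suffer $\|\nabla\ell_t(\hat x_t)\|^2$ and receive the whole function $\ell_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We measure performance by
\[
\Reg(T)\triangleq\sum_{t=1}^T\|\nabla\ell_t(\hat x_t)\|^2 .
\]
For the \textsc{Maml} step $\hat x=x-\eta\nabla\ell_t(x)$, the meta-gradient is $(I-\eta\nabla^2\ell_t(x))\nabla\ell_t(\hat x)$.
So for $\eta\gamma\le1/2$, $\Reg(T)$ agrees up to constants with the dynamic local regret of \cite{aydore,nazari} with window one.
By Jensen's inequality, window one dominates every longer window.
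It also prevents large gradients on different tasks from cancelling.

\begin{assum}\label{ass:smooth}
Each $\ell_t$, $t\ge0$, is $\gamma$-smooth and satisfies $\ell_t(0)-\inf\ell_t\le D$.
\end{assum}
\begin{assum}\label{ass:drift}
For all $t\ge1$ and $x\in\R^d$, $\|\nabla\ell_t(x)-\nabla\ell_{t-1}(x)\|\le\zeta$.
\end{assum}
The positive parameters $\gamma,D,\zeta$ are known, and the dimension is arbitrary.

\subsection{Adaptation Complexity of a Single Task}
Consider one round, with known task $\ell_0$ and new task $\ell=\ell_1$.
For a target accuracy $\eps$, put
\[
N\triangleq\gamma D/\eps^2,\qquad\kappa\triangleq\zeta/\eps .
\]
Let $Q(N,\kappa)$ be the least number of calls with which a randomized method, given $\ell_0$, finds an $\eps$-stationary point of $\ell$ with probability above $1/2$, for every admissible pair in every dimension.
Replacing each loss by $\gamma\eps^{-2}\ell_t(\eps x/\gamma)$ makes $\gamma=\eps=1$, $D=N$ and $\zeta=\kappa$.
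We call these \textit{normalized units}.

\section{Algorithm}\label{sec:alg}
Work in normalized units with $N\ge2$ and $\kappa\ge1$, and let $K=\lceil\log_2(6N)\rceil$.
If $\kappa>\sqrt K$, we run gradient descent.
Otherwise we set
\begin{gather*}
q=\lceil\sqrt K\rceil,\qquad r=\big(\sqrt K/\kappa\big)^{1/2}\ge1,\qquad\beta=\frac1{32\cdot72^2\,\kappa\sqrt K},\\
b_\nu=q\,2^\nu(1+\beta)^{\nu/2},\qquad s_\nu=\tfrac13(1+1/K)^{-\nu/2},\qquad\rho_\nu=\frac{b_\nu}{72\kappa r},
\end{gather*}
and call $\textsc{Descend}(\nu^*,0)$, where $\nu^*$ is the first index with $b_{\nu^*}>5N$.

\begin{algorithm}[ht]
\caption{Recursive extrapolation: $\textsc{Descend}(\nu,x)$}\label{alg:descend}
\begin{algorithmic}[1]
\IF{$\nu=0$}
\STATE Repeat $q$ times: if $\|\nabla\ell(x)\|\le1$, \textbf{halt} the whole recursion with output $x$; otherwise set $x\leftarrow x-\nabla\ell(x)/\|\nabla\ell(x)\|$.
\STATE Evaluate $\ell(x)$ and \textbf{return} $x$.
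\ENDIF
\STATE Set $(b,s,\rho)=(b_{\nu-1},s_{\nu-1},\rho_{\nu-1})$.
\STATE Set $x_1=\textsc{Descend}(\nu-1,x)$ and $e=(x_1-x)/\|x_1-x\|$.
\FOR{$i=0,\dots,72q$}
\STATE Let $z$ minimize $\ell_0$ over the closed ball of radius $\rho$ around $x_1+i\rho e$.
\STATE If $\ell(x_1)-\ell(z)\ge s\big(\|z-x_1\|+b/(6r)\big)$, accept $z$ and \textbf{return} $\textsc{Descend}(\nu-1,z)$.
\ENDFOR
\STATE \textbf{return} $\textsc{Descend}(\nu-1,x_1)$.
\end{algorithmic}
\end{algorithm}

Between two stretches of descent, the method tries to jump ahead in the direction of the first stretch.
It uses the old task to correct the landing point.
This step needs an offline optimization oracle for $\ell_0$, as is common in nonconvex online learning \cite{agarwal}.
When $\ell_0=0$, the center of each ball serves as $z$ and no such oracle is needed.

\section{Convergence Analysis}\label{sec:upper}
An accepted jump gives progress at almost no cost.
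If all jumps are rejected, then the next stretch must be long, or must bend away from the first.
In each case the following guarantee slightly more than doubles.

\begin{lem}\label{lem:progress}
Let $\nu\le K$.
Then $\textsc{Descend}(\nu,x)$ makes at most $75q2^\nu$ calls to $\ell$.
It either halts at a $1$-stationary point or returns $x'$ with
\begin{equation}\label{eq:inv}
\ell(x)-\ell(x')\ge s_\nu\sqrt{\|x'-x\|^2+b_\nu^2}.
\end{equation}
\end{lem}

\begin{thm}[Upper bound]\label{thm:upper}
Suppose Assumptions~\ref{ass:smooth} and~\ref{ass:drift} hold, $N\ge2$ and $\kappa\ge1$.
The deterministic method of Section~\ref{sec:alg} finds an $\eps$-stationary point of $\ell$ within
$CN\exp(-c\sqrt{\ln N}/\kappa)$ oracle calls.
\end{thm}

\section{Lower Bound Analysis}\label{sec:lower}
We build a function to be maximized; the loss will be its negative.
Fix integers $n\ge2$ and $m\ge1$ and a real $L>0$, and put $M=3e^L$ and $\tau=1/(2\sqrt m)$.
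Split the coordinates of $\R^{nm}$ into consecutive blocks $B_0,\dots,B_{n-1}$ of size $m$.
Let $v_{\ge j}$ be the vector $v$ with all blocks before $B_j$ set to zero.
Define
\[
u(x)=(x-\tau\mathbf 1)_+,\qquad R_j(x)=\|u(x)_{\ge j}\|\quad(0\le j\le n),
\]
so that $R_0\ge\dots\ge R_n=0$.
For a sequence $R$ and $\theta>0$, let $I_\theta(R)=\min_{0\le j\le n}(\theta j+R_j)$.
We call a minimizing index an \textit{optimal cut}, and write $I_\theta(x)$ for $I_\theta(R(x))$.
With $\mathrm d\mu=\mathrm d\theta/\theta$, set
\begin{equation}\label{eq:G}
G(x)=\int_3^MI_\theta(x)\dm .
\end{equation}
Note that $\mu([3,M])=L$, that $0\le G\le Mn$, and that $G$ is nondecreasing in each coordinate.

A method that has discovered $j$ blocks cannot raise $I_\theta$ above $\theta j$.
When many cuts tie, the slope of $I_\theta$ can fall to about $1/\sqrt{\ln n}$.
Integrating over $\theta$ multiplies this slope by $L$, while the range grows by a factor $e^L$.
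This trade produces the rate.

The Lipschitz constant of $G$ also grows with $L$, so we must cap it.
Let $\Lambda=1000$.
Let $\psi(s)=3\Lambda s^2$ for $s\le1/6$, and $\psi(s)=\Lambda(s-1/12)$ for $s\ge1/6$.
Define
\begin{equation}\label{eq:E}
E(y)=\min_z\big\{G(z)+\psi(\|y-z\|)\big\},\qquad
\bar G(x)=\max_y\big\{E(y)-6\Lambda\|x-y\|^2\big\}.
\end{equation}
Let $Z(y)$ be the compact set of minimizers in $E(y)$.
For $z\in Z(y)$, let $g_z$ be the gradient of $\psi(\|\cdot\|)$ at $y-z$.
Gradients of $\bar G$ are convex combinations of the $g_z$, and such combinations might be small.
The next two lemmas rule this out, with constants independent of $L$.

\begin{lem}\label{lem:expand}
Let $R_0\ge\dots\ge R_n=0$, and let $A_\theta=R_j$ for the smallest optimal cut $j$ of $I_\theta(R)$.
Then $A_\theta$ is nondecreasing in $\theta$.
If $\varphi:[0,\infty)\to[0,\infty)$ is nondecreasing and Lipschitz with $\varphi(0)=0$, then for every measurable $\Theta\subseteq[3,M]$,
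\[
\int_\Theta\big[I_\theta(\varphi(R))-I_\theta(R)\big]\dm
\ge\int_\Theta\big[\varphi(A_\theta)-A_\theta\big]\dm-\int_0^\infty(\varphi'(s)-1)^2\,\mathrm ds .
\]
\end{lem}

\begin{lem}\label{lem:far}
If some $z\in Z(y)$ has $\|y-z\|\ge1/6$, then every convex combination of $\{g_z:z\in Z(y)\}$ has norm at least $1$.
\end{lem}

We then add to $\bar G$ a chain that reveals the coordinates one at a time.

\begin{lem}\label{lem:hard}
There is a function $F:\R^{nm}\to\R$ with the following properties.
\begin{enumerate}
\item[(a)] $F$ is $C$-Lipschitz and $C$-smooth, $\nabla F\ge0$, and $\sup F-F(0)\le CMn$.
\item[(b)] $\partial_iF(x)=0$ if $x_i\ge3Mn$, and also if $i\ge2$ and $|x_{i-1}|,|x_i|\le\tau$.
\item[(c)] If $R_{n-1}(x)=0$, then $\|\nabla F(x)\|\ge c\min\{1/\sqrt m,\ L/\sqrt{\ln(Mn)}\}$.
\end{enumerate}
\end{lem}

\begin{thm}[Lower bound]\label{thm:lower}
There are absolute constants $\kappa_0,N_0\ge2$ such that the following holds for $\kappa\ge\kappa_0$ and $N\ge N_0$.
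In some dimension $d\le N^C$ there is a distribution over $\zeta$-Lipschitz functions $\ell$ satisfying Assumption~\ref{ass:smooth} on which every randomized method making at most
\[
cN\exp\big(-C\sqrt{\ln N}/\kappa\big)
\]
oracle calls returns a point with $\|\nabla\ell(\hat x)\|>\eps$ with probability at least $1/2$.
\end{thm}

These functions satisfy Assumption~\ref{ass:drift} with $\ell_0=0$.
Theorems~\ref{thm:upper} and~\ref{thm:lower} therefore give the following.

\begin{cor}\label{cor:Q}
For $\kappa\ge\kappa_0$ and $N\ge N_0$,
\[
cNe^{-C\sqrt{\ln N}/\kappa}\le Q(N,\kappa)\le CNe^{-c\sqrt{\ln N}/\kappa}.
\]
The same bounds hold for the oracle complexity of finding an $\eps$-stationary point of a single $\zeta$-Lipschitz function under Assumption~\ref{ass:smooth}.
\end{cor}

\section{Dynamic Regret Analysis}\label{sec:regret}
For $k\ge2$, define
\[
\eps_k(\zeta)\triangleq\min\bigg\{\zeta,\ \frac{\zeta}{\sqrt{\ln k}}\,\ln\bigg(1+\sqrt{\frac{\gamma D\ln k}{k\zeta^2}}\bigg)\bigg\}.
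\]

\begin{thm}[Minimax regret]\label{thm:regret}
Let $T\ge1$, $k\ge2$ and $\gamma,D,\zeta>0$.
Under Assumptions~\ref{ass:smooth} and~\ref{ass:drift}, a deterministic learner in Algorithm~\ref{alg:setup} guarantees $\Reg(T)\le CT\eps_k(\zeta)^2$.
Conversely, in a dimension polynomial in $k$, there is a distribution over admissible task sequences on which every randomized learner has $\E\,\Reg(T)\ge cT\eps_k(\zeta)^2$.
\end{thm}

The regret per round has three regimes.
If $\zeta^2\ge\gamma D\ln k/k$, it is of order $\gamma D/k$, and the past is of no use.
If $\zeta^2\le(\gamma D/k)e^{-\sqrt{\ln k}}$, it is of order $\zeta^2$, and adaptation is of no use.
Only in between can the two be combined to advantage.
For example, at $\zeta^2=\gamma D/k$ and large $k$ the regret per round is of order $\zeta^2(\ln\ln k)^2/\ln k$.
For any fixed $\zeta>0$, logarithmic regret requires $k=\Omega(T/\ln T)$ calls per task, as it would for unrelated tasks.

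Theorem~\ref{thm:lower} also applies when the learner sees past tasks only through the oracle.

\begin{cor}\label{cor:track}
Suppose that $\ell_1,\ell_2,\dots$ are never revealed, and that the $k\ge2$ calls of round $t$ may go to any of $\ell_1,\dots,\ell_t$.
Let $\zeta^2\le\gamma D/k$, $\eps=(\gamma D\zeta/k)^{1/3}$ and $N=\gamma D/\eps^2$.
For all large $T$, the minimax expected regret under Assumptions~\ref{ass:smooth} and~\ref{ass:drift} lies between $cT\eps^2/(\ln N)^{1/3}$ and $CT\eps^2$.
\end{cor}

\section{Conclusion}\label{sec:concl}
We determined what a similar task is worth in smooth nonconvex optimization, and with it the minimax dynamic local regret of online meta-learning.
Closeness of gradients gives a real speedup, but a subpolynomial one.
A worst-case explanation of fast adaptation in high dimension must therefore rest on other structure.

Our lower bounds concern window one and the standard class of Assumption~\ref{ass:smooth}.
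They do not cover the smaller class of \cite{nazari}, which also requires a Lipschitz Hessian and a two-sided bound on the loss.
The size of $Q(N,\kappa)$ for $1\le\kappa<\kappa_0$ remains open, though it does not affect the order of the regret.

\newpage
\appendix
\begin{center}\Large\bf Supplementary Material\end{center}

\subsection*{Details of Section~\ref{sec:upper}}
\subsubsection*{PROOF OF LEMMA~\ref{lem:progress}}
The numbers of calls satisfy $Q_0\le2q$ and $Q_\nu\le2Q_{\nu-1}+73q$, so $Q_\nu\le75q2^\nu$.
We prove \eqref{eq:inv} by induction, assuming that the recursion does not halt.
Note that $s_\nu\ge1/(3\sqrt e)>1/5$ for $\nu\le K$.

For $\nu=0$, each step has length $1$ and lowers $\ell$ by at least $\|\nabla\ell(x)\|-1/2\ge1/2$.
The total decrease is at least $q/2\ge\frac13\sqrt{q^2+q^2}$, which gives \eqref{eq:inv}.

Let $\nu\ge1$, and let $b,s,\rho$ be as in Algorithm~\ref{alg:descend}.
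Let $\Delta_1,\Delta_2$ be the displacements in the two recursive calls, and let $\Delta=x'-x$.
Put $X_i=(\Delta_i,b)\in\R^{d+1}$ and $n_i=\|X_i\|$.
By induction, the $i$-th call lowers $\ell$ by at least $sn_i$.
In particular $\Delta_1\ne0$, so $e$ is well defined.
Write $P=\ell(x)-\ell(x')$.
Since $b_\nu^2=4(1+\beta)b^2$, it suffices to show that
\begin{equation}\label{eq:goal}
(P/s_\nu)^2\ge\|\Delta\|^2+4b^2+4\beta b^2 .
\end{equation}
We use $s_\nu\le s$ and $\kappa^2r^2=\kappa\sqrt K$.

\textit{Case 1: a point $z$ is accepted.}
By the triangle inequality,
\[
P/s\ge n_1+\|z-x_1\|+n_2+b/(6r)\ge\|(\Delta,2b)\|+b/(6r).
\]
Squaring gives \eqref{eq:goal}, since $2/(3r)\ge4\beta$.

\textit{Case 2: no point is accepted and $\|\Delta_2\|>rb$.}
Now $X_1+X_2=(\Delta,2b)$, so
\[
(P/s_\nu)^2\ge(1+1/K)(n_1+n_2)^2\ge\|\Delta\|^2+4b^2+r^2b^2/K .
\]
This gives \eqref{eq:goal}, since $r^2/K=1/(\kappa\sqrt K)\ge4\beta$.

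\textit{Case 3: no point is accepted and $\|\Delta_2\|\le rb$.}
We claim that $\Delta_2$ is at distance more than $\rho/2$ from the ray $\{te:t\ge0\}$.
Suppose not.
Its nearest point on the ray has norm at most $rb\le72q\rho$, so $x'=x_1+\Delta_2$ lies in one of the tested balls.
Let $z$ be the point tested in that ball.
Since $\ell_0(z)\le\ell_0(x')$ and $\ell-\ell_0$ is $\kappa$-Lipschitz, we have $\ell(z)\le\ell(x')+2\kappa\rho$.
Moreover,
\[
n_2=\|\Delta_2\|+\frac{b^2}{n_2+\|\Delta_2\|}\ge\|z-x_1\|-2\rho+\frac b{3r}.
\]
Using $s\ge1/5$ and $\kappa\ge1$, we get
\[
\ell(x_1)-\ell(z)\ge sn_2-2\kappa\rho\ge s\Big(\|z-x_1\|+\frac b{3r}-12\kappa\rho\Big)=s\Big(\|z-x_1\|+\frac b{6r}\Big).
\]
So $z$ would have been accepted, and the claim follows.
With $t=n_2/n_1$,
\[
(n_1+n_2)^2-\|X_1+X_2\|^2=\frac{\|X_2-tX_1\|^2}t=\frac{\|\Delta_2-t\Delta_1\|^2+(1-t)^2b^2}t .
\]
This is at least $\rho^2/8$ if $t\le2$, and at least $b^2/2$ if $t>2$.
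Since $b^2/2\ge\rho^2/8=4\beta b^2$, \eqref{eq:goal} follows. \qed

\subsubsection*{PROOF OF THEOREM~\ref{thm:upper}}
Note that $K\asymp\ln N$.
If $\kappa>\sqrt K$, gradient descent needs at most $2N+1$ calls, which is within the stated bound.

Otherwise, $b_K\ge6N$ gives $\nu^*\le K$.
If $\textsc{Descend}(\nu^*,0)$ returned, it would lower $\ell$ by more than $N$, by Lemma~\ref{lem:progress}.
This is impossible, so it halts at a $1$-stationary point.
Since $q\le5\sqrt N$ and $b_{\nu+1}\le3b_\nu$, we have $b_{\nu^*}\le15N$ and $\nu^*\ge\frac12\log_3N$.
The number of calls is at most
\[
75q2^{\nu^*}=75\,b_{\nu^*}(1+\beta)^{-\nu^*/2}\le CN\exp\big(-c\sqrt{\ln N}/\kappa\big).
\]
This proves the theorem. \qed

\subsection*{Details of Section~\ref{sec:lower}}
\subsubsection*{PROOF OF LEMMA~\ref{lem:expand}}
Let $\hat R$ be the largest convex function on $[0,n]$ with $\hat R(j)\le R_j$ for all $j$.
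It is piecewise linear, nonnegative and nonincreasing.
It agrees with $R$ at its breakpoints and at both endpoints.
Put $a=-\hat R'\ge0$, a nonincreasing function.
If $j$ is the smallest optimal cut, then $\{t:a(t)\le\theta\}=[j,n]$ up to a null set, and $\hat R(j)=A_\theta$.
Hence $A_\theta$ is nondecreasing.
With $w(t)=\varphi'(\hat R(t))-1\ge-1$, and $w=0$ where $a=0$, we have
\begin{equation}\label{eq:hull}
I_\theta(R)=\int_0^n\min(\theta,a)\,\mathrm dt,\qquad
\varphi(A_\theta)-A_\theta=\int_0^nwa\,1_{\{a\le\theta\}}\,\mathrm dt .
\end{equation}
For every $j$, $\theta j+\varphi(R_j)\ge\theta j+\varphi(\hat R(j))=\theta j+\int_j^n(1+w)a\,\mathrm dt$.
Therefore
\begin{equation}\label{eq:hull2}
I_\theta(\varphi(R))\ge\int_0^n\min(\theta,(1+w)a)\,\mathrm dt .
\end{equation}
For fixed $t$, consider
\[
\delta(\theta)=\min(\theta,a)+wa\,1_{\{a\le\theta\}}-\min(\theta,(1+w)a).
\]
It equals $|\theta-(1+w)a|$ for $\theta$ strictly between $a$ and $(1+w)a$, and vanishes almost everywhere else.
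So $\delta\ge0$, and
\[
\int_\Theta\delta\dm\le\int_0^\infty\delta\dm=a\big[(1+w)\ln(1+w)-w\big]\le aw^2 .
\]
Substituting $s=\hat R(t)$ gives $\int_0^naw^2\,\mathrm dt\le\int_0^\infty(\varphi'-1)^2\,\mathrm ds$.
Combining this with \eqref{eq:hull} and \eqref{eq:hull2} proves the lemma. \qed

\subsubsection*{PROOF OF LEMMA~\ref{lem:far}}
We first record the basic properties of \eqref{eq:E}.
For a sequence $\omega=(\omega_j)$, write $\omega\odot v$ for the vector $v$ with block $B_j$ multiplied by $\omega_j$.

\begin{lem}\label{lem:env}
Let $z\in Z(y)$.
\begin{enumerate}
\item[(a)] $0\le y-z\le u(y)$. Hence $0\le g_z\le6\Lambda u(y)$. Also $\|g_z\|\le\Lambda$.
\item[(b)] Let $0\le\omega_0\le\dots\le\omega_n$, and let $j_\theta$ be the smallest optimal cut of $I_\theta(z)$. Then
\[
\ip{g_z}{\omega\odot u(y)}\ge\int_3^M\omega_{j_\theta}R_{j_\theta}(z)\dm .
\]
\item[(c)] $\bar G$ is $36\Lambda$-smooth and $0\le\bar G\le Mn$.
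The maximizer $y$ in $\bar G(x)$ is unique, and $\nabla\bar G(x)=12\Lambda(y-x)$ lies in the convex hull of $\{g_z:z\in Z(y)\}$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Let $h=\min\{u(y),(y-z)_+\}$ coordinatewise.
Then $u(y-h)\le u(z)$, so $G(y-h)\le G(z)$.
Unless $h=y-z$, we also have $\|h\|<\|y-z\|$, which contradicts minimality.
The bounds on $g_z$ follow from $0\le\psi'(s)\le\min(6\Lambda s,\Lambda)$.

(b) Let $v=\omega\odot u(z)$.
For small $t>0$ and all $j$, we have $R_j(z-tv)\le(1-t\omega_j)R_j(z)$.
By minimality of $z$,
\[
t\int_3^M\omega_{j_\theta}R_{j_\theta}(z)\dm\le G(z)-G(z-tv)\le\psi(\|y-z+tv\|)-\psi(\|y-z\|).
\]
Divide by $t$ and let $t\to0$.
Then use $g_z\ge0$ and $u(z)\le u(y)$.

(c) The bounds follow from $0\le E\le G\le Mn$.
The function $E(y)-3\Lambda\|y\|^2$ is a minimum of concave functions.
So the objective defining $\bar G(x)$ is $6\Lambda$-strongly concave in $y$, and its maximizer is unique and $2$-Lipschitz in $x$.
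Danskin's theorem gives the formula for $\nabla\bar G$, and hence the smoothness.
It also shows that the directional derivative of $E$ at $y$ along $v$ is $\min_{z\in Z(y)}\ip{g_z}v$.
By maximality of $y$, this is at most $\ip{12\Lambda(y-x)}v$ for every $v$.
The last claim follows by separation.
\end{proof}

We now prove Lemma~\ref{lem:far}.
Let $z^*$ be a point of $Z(y)$ farthest from $y$, and put $r=\|y-z^*\|\ge1/6$.
Write $u=u(y)$ and $R_j=R_j(y)$, and let $A_\theta$ be as in Lemma~\ref{lem:expand} for this sequence.
Let
\[
\mathcal B=\{h:0\le h\le u,\ \|h\|\le r\}.
\]
Every $z\in Z(y)$ has the form $y-h$ with $h\in\mathcal B$, and $u(y-h)=u-h$ for $h\in\mathcal B$.
It suffices to find one vector $v\ne0$ with $\ip{g_z}v\ge\|v\|$ for all $z\in Z(y)$.
Split $[3,M]$ into
\[
\Theta_1=\{\theta:A_{2\theta}\le10r\},\qquad\Theta_2=\{\theta:A_\theta>10r\},
\]
and the remaining set $\Theta_0$.
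Since $A_\theta$ is monotone, $\Theta_1$ is an interval and $\mu(\Theta_0)\le\ln2$.

\medskip\noindent\textit{Step 1: a regular majorant of each perturbation.}
Let $h\in\mathcal B$.
Let $\xi$ be the nonincreasing step function on $(0,\infty)$ that has a step of height $h_i/u_i$ and length $u_i^2$ for each $i$ with $u_i>0$, and is zero afterwards.
Then $0\le\xi\le1$ and $\int\xi^2=\|h\|^2\le r^2$.
Define
\[
\omega_h(s)=s^{-2}\int_0^{s^2}\xi,\qquad\omega_h(0)=1,\qquad W_h(s)=s\,\omega_h(s).
\]
The function $\omega_h$ is nonincreasing, and $s^2\omega_h(s)$ is nondecreasing.
Together with Cauchy--Schwarz, this gives, for almost every $s$,
\begin{equation}\label{eq:omega}
-2\omega_h\le s\omega_h'\le0,\qquad|W_h'|\le\omega_h\le\min(1,r/s).
\end{equation}
The steps belonging to $B_j,\dots,B_{n-1}$ have total length $R_j^2$, so $\ip{u_{\ge j}}h\le\int_0^{R_j^2}\xi$.
Since $R_j\,R_j(y-h)\ge\ip{u_{\ge j}}{u-h}$, we get
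\begin{equation}\label{eq:major}
R_j(y-h)\ge R_j-W_h(R_j).
\end{equation}
Let $v_h=(\omega_h(R_j))_j\odot u$.
Hardy's inequality \cite{hardy} states that $\int_0^\infty(t^{-1}\int_0^t\xi)^2\,\mathrm dt\le4\int_0^\infty\xi^2$.
Hence
\begin{equation}\label{eq:hardy}
\|v_h\|^2=\sum_{j<n}(R_j^2-R_{j+1}^2)\,\omega_h(R_j)^2\le\int_0^\infty\omega_h(\sqrt t)^2\,\mathrm dt\le4r^2 .
\end{equation}
Put $J(h)=\int_{\Theta_2}W_h(A_\theta)\dm$ and $J^*=\sup_{h\in\mathcal B}J(h)\le rL$.

\medskip\noindent\textit{Step 2: the case $J^*>120r$.}
Choose $\bar h\in\mathcal B$ with $J(\bar h)\ge\frac34J^*$, and let $V(s)=\omega_{\bar h}(s)(s-5r)_+$.
By \eqref{eq:omega}, $|V'|\le\min(1,r/s)$.
Also $V\ge W_{\bar h}/2$ on $[10r,\infty)$.

Take any $z=y-h\in Z(y)$ and let $\varphi(s)=s-W_h(s)+4V(s)$.
This function is nondecreasing: $\varphi'\ge1-\omega_h\ge0$ for $s<5r$, and $\varphi'\ge1-5r/s\ge0$ for $s>5r$.
Moreover, $|\varphi'-1|\le5\min(1,r/s)$, so $\int(\varphi'-1)^2\le50r$.
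Lemma~\ref{lem:expand} gives
\[
\int_{\Theta_2}\big[I_\theta(\varphi(R))-I_\theta(R)\big]\dm\ge2J(\bar h)-J(h)-50r\ge J^*/2-50r\ge10r .
\]
On the other hand, let $j$ be an optimal cut of $I_\theta(z)$.
By \eqref{eq:major} and $R_j(z)\ge(R_j-r)_+$,
\[
I_\theta(\varphi(R))\le\theta j+R_j(z)+4V(R_j)\le I_\theta(R)+4\,\omega_{\bar h}(R_j)R_j(z),
\]
where we also used $I_\theta(z)\le I_\theta(y)$.
By Lemma~\ref{lem:env}(b), $\ip{g_z}{v_{\bar h}}\ge5r/2$.
In view of \eqref{eq:hardy}, the vector $v=v_{\bar h}$ works.

\medskip\noindent\textit{Step 3: the case $J^*\le120r$.}
Let $h\in\mathcal B$.
On $\Theta_2$, apply \eqref{eq:major} and Lemma~\ref{lem:expand} with $\varphi(s)=s-W_h(s)$.
On $\Theta_0$, use that $I_\theta$ is $1$-Lipschitz.
This gives
\begin{equation}\label{eq:osc}
0\le\int_{\Theta_0\cup\Theta_2}\big[I_\theta(y)-I_\theta(y-h)\big]\dm\le r+J^*+2r\le123r .
\end{equation}
Let $j_0$ be the first index with $R_{j_0}\le12r$, and let $v=u_{\ge j_0}$.
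Then $\|v\|\le12r$.

We claim that for $\theta\in\Theta_1$ and $h\in\mathcal B$, every optimal cut of $I_\theta(y-h)$ is at least $j_0$.
Let $i$ be the smallest optimal cut of $I_{2\theta}(y)$, so that $R_i\le10r$.
For $j<j_0$ we have $2\theta(i-j)\le R_j-R_i$, and therefore
\[
(\theta j+R_j)-(\theta i+R_i)\ge(R_j-R_i)/2>r .
\]
Passing from $y$ to $y-h$ lowers each $R_j$ by an amount in $[0,r]$, so the claim follows.

Define, for all $\theta>0$,
\[
S_\theta(h)=\min_{j\ge j_0}\{\theta(j-j_0)+R_j(y-h)\}\in[0,12r],\qquad\Gamma(h)=\int_{\Theta_1}S_\theta(h)\dm\ge0 .
\]
These depend only on $h_{\ge j_0}$.
By the claim and \eqref{eq:osc}, the function $G(y-h)-\Gamma(h)$ varies by at most $123r$ over $\mathcal B$.

Now take any $z=y-h\in Z(y)$, and put $h'=h_{\ge j_0}\in\mathcal B$.
Suppose first that $\|h'\|\ge r/4$.
We have $\psi'(s)/s\ge\Lambda/r$ for $s\le r$, and $v\ge h'$.
Hence
\[
\ip{g_z}v\ge(\Lambda/r)\ip hv\ge(\Lambda/r)\|h'\|^2\ge\Lambda r/16\ge12r .
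\]
Suppose next that $\|h'\|<r/4$.
By minimality of $z^*$,
\[
G(y-h')-G(z^*)\ge\psi(r)-\psi(\|h'\|)\ge\Lambda r/2-\Lambda r/4=250r .
\]
Thus $\Gamma(h)=\Gamma(h')\ge127r$.
For $\theta\in\Theta_1$, the smallest optimal cut $j_\theta$ of $I_\theta(z)$ satisfies
\[
2S_{\theta/2}(h)\le\theta(j_\theta-j_0)+2R_{j_\theta}(z)=S_\theta(h)+R_{j_\theta}(z).
\]
Since $\Theta_1$ is an interval and $\mu$ is scale invariant, $\int_{\Theta_1}S_{\theta/2}(h)\dm\ge\Gamma(h)-12r\ln2$.
Lemma~\ref{lem:env}(b) with $\omega_j=1_{\{j\ge j_0\}}$ now gives
\[
\ip{g_z}v\ge\int_{\Theta_1}R_{j_\theta}(z)\dm\ge\Gamma(h)-24r\ln2\ge12r .
\]
In both situations $\ip{g_z}v\ge12r\ge\|v\|$, which completes the proof. \qed

\subsubsection*{PROOF OF LEMMA~\ref{lem:hard}}
Choose nondecreasing $C^2$ functions with first and second derivatives bounded by $C$, as follows.
\begin{itemize}
\item $\Psi=0$ on $(-\infty,1]$ and $\Psi=1$ on $[2,\infty)$.
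\item $\Phi=0$ on $(-\infty,-3]$, $\Phi=1$ on $[3,\infty)$, and $\Phi'\ge c$ on $[-2,2]$.
\item $\phi(s)=\sqrt{1+s^2}$ on $[0,2n]$, and $\phi$ is constant on $[2n+1,\infty)$.
\end{itemize}
With the conventions $x_0=2\tau$ and $B_{-1}=B_n=\emptyset$, define
\begin{gather*}
a_j(x)=j+\phi(R_j(x))+\frac1m\sum_{i\in B_{j-1}\cup B_j}\Psi(x_{i-1}/\tau)\Phi(x_i/\tau)\qquad(0\le j\le n),\\
H(x)=-\ln\sum_{j=0}^ne^{-a_j(x)},\qquad Y(x)=-\tau^2\sqrt{1+\|(-x/\tau-\mathbf 1)_+\|^2},
\end{gather*}
and let $F=\bar G+H+Y$.

\medskip\noindent\textit{Part (a).}
The last term of $a_j$ involves at most $2m+1$ coordinates, with partial derivatives at most $C/\sqrt m$.
Its Hessian is tridiagonal, with entries bounded by $C$.
The gradient of $\phi(R_j)$ is $\phi'(R_j)u_{\ge j}/R_j$, which is bounded and $C$-Lipschitz.
So every $a_j$ is nondecreasing, $C$-Lipschitz and $C$-smooth.

We have $\nabla H=\sum_jp_j\nabla a_j$, where $p_j=e^{H-a_j}$ is a probability vector that is $C$-Lipschitz in $x$ in the $1$-norm.
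Hence $H$ has the same three properties, and $0\le H\le a_n\le n+3$.
The function $Y$ also has these properties, and $Y\le Y(0)$.
Lemma~\ref{lem:env}(a) and (c) cover $\bar G$.

\medskip\noindent\textit{Part (b).}
For $H$ and $Y$, both statements follow from the definitions.
Let $g=\nabla\bar G(x)\ge0$ and $y=x+g/(12\Lambda)$.
By Lemma~\ref{lem:env},
\[
g_i\le6\Lambda u_i(y)\le6\Lambda u_i(x)+g_i/2,
\]
so $g_i=0$ if $x_i\le\tau$.
Now let $x_i\ge3Mn$ and $z\in Z(y)$.
From $\psi(\|y-z\|)\le Mn$ we get $\|y-z\|\le Mn$, and so $u_i(z)>Mn$.
Since $I_\theta\le Mn$, the function $G$ does not depend on coordinate $i$ near $z$.
Hence $z_i=y_i$, and $g_i=0$.

\medskip\noindent\textit{Part (c).}
The three summands of $F$ have nonnegative gradients, so it suffices to bound one of them from below.
If some $x_i<-2\tau$, then $\|\nabla Y(x)\|\ge\tau/\sqrt2$.
Assume therefore that $x\ge-2\tau\mathbf 1$.
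Let $j_1\le n-1$ be the first index with $R_{j_1}(x)<1/2$.

\textit{Case 1: $R_j(x)>2(j_1-j)$ for all $j<j_1$.}
Then $a_j\ge j_1+|j-j_1|$ for all $j$, while $a_{j_1}\le j_1+4$.
So $p_{j_1}\ge e^{-4}/3$.
Since $m\tau^2=1/4$, block $B_{j_1}$ contains a coordinate below $2\tau$.
If $j_1\ge1$, then $R_{j_1-1}>2$, so $B_{j_1-1}$ contains a coordinate above $2\tau$.
If $j_1=0$, recall that $x_0=2\tau$.
Either way, some $i\in B_{j_1-1}\cup B_{j_1}$ has $x_{i-1}\ge2\tau>x_i\ge-2\tau$.
For this $i$,
\[
\partial_iH(x)\ge p_{j_1}\Phi'(x_i/\tau)/(m\tau)\ge c/\sqrt m .
\]

\textit{Case 2: $R_j(x)\le2(j_1-j)$ for some $j<j_1$.}
Let $y$ be the maximizer in $\bar G(x)$, so that $\|y-x\|\le1/12$.
If Lemma~\ref{lem:far} applies at $y$, then $\|\nabla\bar G(x)\|\ge1$.
Otherwise every $z\in Z(y)$ has $\|z-x\|\le1/4$.
For $\theta\in[3,M]$ we then have $\theta j+R_j(z)<\theta j_1$.
So the smallest optimal cut $j_\theta$ of $I_\theta(z)$ is below $j_1$, and
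\[
1/2\le R_{j_\theta}(x)\le2R_{j_\theta}(z)\le2Mn .
\]
Let $\omega_j=1/\max\{R_j(x),1/2\}$ if $R_j(x)\le2Mn$, and $\omega_j=0$ otherwise.
This sequence is nondecreasing.
Lemma~\ref{lem:env}(b) gives $\ip{g_z}{\omega\odot u(y)}\ge L/2$ for every $z\in Z(y)$.
Also
\[
\|\omega\odot u(x)\|^2=\sum_{j<n}\omega_j^2\big(R_j(x)^2-R_{j+1}(x)^2\big)\le\int_0^{4M^2n^2}\frac{\mathrm dt}{\max\{t,1/4\}}\le C\ln(Mn),
\]
and $\|\omega\odot(u(y)-u(x))\|\le1/6$.
By Lemma~\ref{lem:env}(c), $\|\nabla\bar G(x)\|\ge cL/\sqrt{\ln(Mn)}$. \qed

\subsubsection*{PROOF OF THEOREM~\ref{thm:lower}}
Let $n,m,L$ satisfy $L^2\ge\ln(Mn)/m$; they are fixed in Step 3.
Take $F$ from Lemma~\ref{lem:hard}.
The bound in part (c) is then $c/\sqrt m$.

\medskip\noindent\textit{Step 1: random coordinates.}
Index the coordinates of $\R^d$ by pairs $(i,l)$ with $1\le i\le nm$ and $1\le l\le d_0$.
Draw $\pi_1,\dots,\pi_{nm}$ independently and uniformly from $\{1,\dots,d_0\}$, and let $x_\pi=(x_{i,\pi_i})_i$.
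Fix $C^2$ functions $\chi$ and $\sigma$ such that:
\begin{itemize}
\item $0\le\chi\le1$, with $\chi=1$ on $[0,2]$ and $\chi=0$ on $[3,\infty)$;
\item $0\le\sigma'\le1$, with $\sigma=0$ on $[0,1]$ and $\sigma'=1$ on $[2,\infty)$.
\end{itemize}
For $\varrho\ge1$, define
\[
f(x)=\chi(\|x\|/\varrho)\big(F(0)-F(x_\pi)\big)+C'\varrho\,\sigma(\|x\|/\varrho).
\]
Since $|F(0)-F(x_\pi)|\le C\|x\|$, the first term is $C$-Lipschitz and $C$-smooth, uniformly in $\varrho$.
Take $C'$ to be this Lipschitz bound plus one.
Then $\|\nabla f(x)\|\ge1$ for $\|x\|\ge2\varrho$.

By Lemma~\ref{lem:hard}(a) and (b), $\ip{\nabla F(w)}w\le CMn\sqrt{nm}$ for all $w$.
The second term of $f$ vanishes for $\|x\|\le\varrho$.
So for $\|x\|\le2\varrho$,
\[
\|\nabla f(x)\|^2\ge\|\nabla F(x_\pi)\|^2-CMn\sqrt{nm}/\varrho .
\]
Take $\varrho$ to be a large absolute constant times $M(nm)^{3/2}$.
We obtain absolute constants $C_0\ge1\ge c_0>0$ with the following properties.
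The function $f$ is $C_0$-Lipschitz and $C_0$-smooth, $f(0)-\inf f\le C_0Mn$, and
\begin{equation}\label{eq:big}
\|\nabla f(x)\|\ge c_0/\sqrt m\qquad\text{if }\|x\|\ge2\varrho\text{ or }R_{n-1}(x_\pi)=0 .
\end{equation}

\medskip\noindent\textit{Step 2: each call reveals at most one coordinate.}
Fix the random seed of a method.
We may assume that it makes exactly $Q=(n-1)m$ calls.
Let $f^t$ be $f$ with the entries of $x_\pi$ after the $t$-th replaced by zero.
Consider the simulated run in which call $t$ is answered using $f^t$.
Let $x^1,\dots,x^Q$ be its queries and $x^{Q+1}$ its output.
Then $x^t$ depends only on $\pi_1,\dots,\pi_{t-1}$.

Call the run \textit{bad} if $\|x^t\|\le3\varrho$ and $|x^t_{i,\pi_i}|\ge\tau$ for some $t$ and some $i\ge t$.
A vector of norm at most $3\varrho$ has at most $9\varrho^2/\tau^2$ entries of magnitude at least $\tau$.
So the run is bad with probability at most $9(nm)^2\varrho^2/(\tau^2d_0)$.
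This is at most $1/2$ for $d_0=\lceil18(nm)^2\varrho^2/\tau^2\rceil$.

If the run is not bad, then $f=f^t$ in a neighborhood of each $x^t$, by Lemma~\ref{lem:hard}(b) and the definition of $\chi$.
By induction, the real run coincides with the simulated one.
Its output either has norm above $3\varrho$, or satisfies $R_{n-1}(x^{Q+1}_\pi)=0$.
So \eqref{eq:big} applies to it.

\medskip\noindent\textit{Step 3: scaling.}
Let $\kappa_0=2C_0/c_0$, and set
\[
m=\big\lfloor\min\{\kappa^2/\kappa_0^2,\ \ln N\}\big\rfloor,\qquad L=\sqrt{(\ln N)/m},\qquad n=\big\lfloor N/(\kappa_0^2mM)\big\rfloor .
\]
We have $mM\le3e^{\sqrt{\ln N}}\ln N$.
So for large $N_0$, we get $m\ge1$ and $n\ge2$.
Also $Mn\le N$, which gives $L^2\ge\ln(Mn)/m$, and $d\le N^C$.

Put $\zeta'=\kappa_0\eps\sqrt m\le\zeta$ and
\[
\ell(x)=\frac{\zeta'^2}{C_0\gamma}\,f(\gamma x/\zeta').
\]
This function is $\zeta'$-Lipschitz and $\gamma$-smooth, and $\ell(0)-\inf\ell\le\zeta'^2Mn/\gamma\le D$.
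The bound \eqref{eq:big} becomes $\|\nabla\ell\|\ge2\eps$.
Finally,
\[
Q=(n-1)m\ge\frac N{3\kappa_0^2M}=\frac{Ne^{-L}}{9\kappa_0^2},\qquad L\le\sqrt2\,\big(1+\kappa_0\sqrt{\ln N}/\kappa\big).
\]
This proves the theorem. \qed

\subsection*{Details of Section~\ref{sec:regret}}
\subsubsection*{PROOF OF THEOREM~\ref{thm:regret}}
Put $b=\sqrt{\gamma D/k}$, $l=\sqrt{\ln k}$ and $w=\ln(1+bl/\zeta)$.
Then $\eps_k=\zeta\min\{w,l\}/l$, and
\begin{equation}\label{eq:w}
\frac{\gamma D}{(\zeta w/l)^2}=k\Big(\frac{e^w-1}w\Big)^2\in\big[ke^w,\ ke^{2w}\big].
\end{equation}

\textit{Upper bound.}
Since $\ell_{t-1}$ is smooth and bounded below, it has points with arbitrarily small gradient.
So any accuracy above $\zeta$ is reached without calls.
Let $\eps=C_1\eps_k$ for a large absolute constant $C_1\ge2$.
We may assume $\eps\le\zeta$, and then $\eps=C_1\zeta w/l$.

Suppose that $k\ge C_1^4$.
By \eqref{eq:w}, $\sqrt k\le N\le ke^{2w}/C_1^2$.
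Hence $\sqrt{\ln N}/\kappa\ge C_1w/\sqrt2$.
Apply Theorem~\ref{thm:upper} with $\ell_{t-1}$ as the known task.
It reaches accuracy $\eps$ within $CC_1^{-2}k\,e^{2w-cC_1w}\le k$ calls.

Suppose that $k<C_1^4$.
Then $\eps_k\ge c\min\{\zeta,b\}$.
Accuracy $2\zeta$ is free, and $\|\nabla\ell_t(0)\|\le\sqrt{2\gamma D}\le Cb$.
In all cases, each round costs at most $C\eps_k^2$.

\textit{Lower bound.}
Let $\eps=c_1\eps_k$ for a small absolute constant $c_1$.
Put $w'=\min\{w,l\}$ and $N'=ke^{w'}/c_1^2$.
By \eqref{eq:w}, $D'=N'\eps^2/\gamma\le D$.
Apply Theorem~\ref{thm:lower} with gap $D'$ and Lipschitz constant $\zeta/2$.
Its ratio is $\kappa'=l/(2c_1w')\ge1/(2c_1)$, so its hypotheses hold for small $c_1$.
Since $\ln N'\le Cl^2\ln(1/c_1)$, its exponent satisfies
\[
C\sqrt{\ln N'}/\kappa'\le Cc_1\sqrt{\ln(1/c_1)}\,w'\le w' .
\]
The theorem therefore covers $cN'e^{-w'}=ck/c_1^2\ge k$ calls.
Its dimension is polynomial in $N'$, hence in $k$.

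Let $\ell_0=0$, and draw $\ell_1,\dots,\ell_T$ independently from this distribution.
Both assumptions hold.
The past is independent of $\ell_t$, so each round costs at least $\eps^2/2$ in expectation. \qed

\subsubsection*{PROOF OF COROLLARY~\ref{cor:track}}
Note that $\eps\ge\zeta$ and $N=k\eps/\zeta\ge k$.

\textit{Upper bound.}
Restart from the origin every $B=\lceil\eps/\zeta\rceil$ rounds.
In round $t$, take $k$ gradient steps on $\ell_t$ with stepsize $1/\gamma$, continuing from the last iterate.
Output the queried point of that round with the smallest gradient.

Let $\ell_s$ be the first loss of the current period.
Every observed gradient $g$ is within $\eps$ of the gradient of $\ell_s$ at the same point.
So each step lowers $\ell_s$ by at least
\[
(\|g\|^2/2-\eps\|g\|)/\gamma\ge(\|g\|^2/4-\eps^2)/\gamma .
\]
The regret of a period is therefore at most $4\gamma D/k+4B\eps^2\le8B\eps^2$.

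\textit{Lower bound.}
Let $\eps'=c_1\eps/(\ln N)^{1/6}$, $N'=\gamma D/\eps'^2$ and $\kappa'=\kappa_0\sqrt{\ln N'}$.
For small $c_1$, Theorem~\ref{thm:lower} gives a random $\kappa'\eps'$-Lipschitz function $f$ that defeats $cN'$ calls at accuracy $\eps'$.
Let $B=\lceil\kappa'\eps'/\zeta\rceil$.
For small $c_1$,
\[
3Bk\le3N+3\kappa'N\eps'/\eps\le CN(\ln N)^{1/3}=Cc_1^2N'\le cN' .
\]
Let $\ell_0=0$ and divide time into periods of $3B$ rounds, each with an independent copy of $f$.
Within a period, set $\ell_t=\lambda_tf$.
Here $\lambda_t$ rises linearly from $0$ to $1$ over $B$ rounds, stays at $1$ for $B$ rounds, and returns linearly to $0$.
Both assumptions hold.
Each output in the middle third is based on at most $cN'$ calls to $f$, so it costs at least $\eps'^2/2$ in expectation.
Summing over the periods proves the claim. \qed

\end{document}
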